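# Best attainable slopes of goodness of fit tests based on overlapping spacings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of uniformity that are arbitrary symmetric functions of the overlapping $m$-spacings. The alternative density $f$ is fixed, and the sample size tends to infinity before the order $m$ does. If $f$ is positive and continuously differentiable with $f'\ne0$ almost everywhere, then every such test falls short of the optimal Bahadur slope by at least $(\varkappa+o(1))/m$, where $\varkappa\approx1.55$ is an explicit universal constant. The Moran statistic attains this bound. To do equally well, symmetric tests based on disjoint spacings need an order asymptotic to $\varkappa^{-1}m\log m$, rather than the $3m/2$ given by Pitman efficiency. Against two-valued step densities they need an order exponential in $m$.

**Keywords:** spacings, goodness of fit test, Bahadur slope, symmetric tests, Moran statistic, Rao statistic.

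## 1. Introduction

Let $X_1\le\dots\le X_{n-1}$ be an ordered sample from a density $f$ on $[0,1]$, to be tested for $H_0: f\equiv1$. With $X_0=0$ and $X_{n+k}=1+X_k$, the overlapping $m$-spacings are $D_{k,m}=X_{k+m}-X_k$, $0\le k<n$. The disjoint ones are those with $m\mid k$; whenever they are used, $N=n/m$ is an integer. The usual test statistics are

$$V_{n,m}=\sum_{k=0}^{n-1}h(nD_{k,m}),\qquad V^*_{n,m}=\sum_{k=0}^{N-1}h(nD_{km,m}).\tag{1.1}$$

The choice $h(x)=-\log x$ gives the Moran statistic, and $h(x)=|x-m|$ gives the Rao statistic.

Local powers of these tests were studied by Cressie (1976, 1979), Del Pino (1979), Hall (1986) and Jammalamadaka et al. (1989). Mirakhmedov (2025) expressed the efficacy of $V_{n,m}$ through that of $V^*_{n,m}$. For power divergence statistics of growing order he obtained the Pitman efficiency $3/2$. By his formula (2.20), overlapping spacings of order $m$ are then worth as much as disjoint spacings of order $3m/2$.

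He also observed that the theory beyond local alternatives has been developed mainly for disjoint spacings. The closest work is Zhou and Jammalamadaka (1989). They found exact Bahadur slopes for statistics built on a fixed number of spacings, showed that the logarithmic statistic is optimal in their class, and extended some results to a growing number of spacings. For Cramér-type deviations see Mirakhmedov (2006). Bounds covering all symmetric tests of simple spacings, against contiguous alternatives, are due to Chibisov (1961) and Lockhart (2016). Lockhart notes that the method does not reach overlapping spacings, whose null law is not exchangeable.

In this paper we determine how much overlapping can achieve against fixed alternatives. The main result is a sharp lower bound on the loss of slope, as $m\to\infty$, against positive smooth densities with $f'\neq0$ almost everywhere. It covers every symmetric test, so the function $h$ in (1.1) may be arbitrary and may depend on $n$, $m$ and $f$. For these alternatives, and for two-valued step densities, the factor $3/2$ between equivalent orders is replaced by an unbounded one.

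The proof has two parts. We construct a randomly rippled model that has exactly the same limiting law of $m$-spacings as $f$, but larger entropy. We then show that the spacings of a typical sample can be rearranged to imitate this model.

Below, $Y_0,Y_1,\dots$ are independent standard exponential r.v.s, and $\bar Y_A$ is their mean over an index set $A$. We put $Z_k=Y_k+\dots+Y_{k+m-1}$, with indices modulo $n$, and $Z=Z_0$; the density of $Z$ is $\gamma_m$. Probabilities under $H_0$ and under $f$ are $P_0$ and $P_f$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Results

Call $f$ *admissible* if it is piecewise continuous and bounded away from $0$ and $\infty$. Let $\mathcal F$ be the class of positive densities $f\in C^1[0,1]$ with $f'\ne0$ almost everywhere. Put $K=\int_0^1f\log f$.

A critical region $R_n$ is *symmetric* if it is a Borel set determined by the unordered collection $\{D_{0,m},\dots,D_{n-1,m}\}$, counted with multiplicities. For fixed $m$ define

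$$c_m(f)=\sup\ \limsup_{n\to\infty}\Big(-\frac2n\log P_0(R_n)\Big),$$

where the supremum is over symmetric $R_n$ with $\liminf P_f(R_n)>0$. The exact Bahadur slope of any sequence of symmetric statistics is at most $c_m(f)$, as one sees by rejecting for small attained levels. Without symmetry the supremum equals $2K$ (see Bahadur, 1971). We therefore study the loss

$$\Delta_m(f)=2K-c_m(f).$$

The loss $\Delta^*_m(f)$ is defined in the same way from the disjoint spacings.

**2.1. The lower bound and its sharpness.** Set

$$g(x)=\Big(\frac{\sin\pi x}{\pi x}\Big)^2,\qquad \Psi(u)=-\log(1-u)-u,\qquad \varkappa=\int_{-\infty}^\infty\Psi(g(x))\,dx\approx1.55 .$$

**Theorem 2.1.** *If $f\in\mathcal F$, then $\liminf_{m\to\infty}m\Delta_m(f)\ge\varkappa$.*

**Theorem 2.2.** *Let $M_{n,m}=\sum_{k=0}^{n-1}\log\big(m/(nD_{k,m})\big)$. There is a numerical sequence $\epsilon_m\to0$ with the following property. For every $m\ge2$ and every admissible $f$, the regions $R_n=\{M_{n,m}>n(K+1/(2m))\}$ satisfy $P_f(R_n)\to1$ and*

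$$\liminf_{n\to\infty}\Big(-\frac2n\log P_0(R_n)\Big)\ge2K-\frac{\varkappa+\epsilon_m}m .$$

*Consequently $\Delta_m(f)\sim\varkappa/m$ for every $f\in\mathcal F$.*

Thus a single statistic is optimal on all of $\mathcal F$, up to $o(1/m)$, even in comparison with symmetric tests designed for the given $f$.

**Remark 2.1.** We have $\varkappa=\sum_{k\ge2}k^{-1}\int g^k$. The first integral, $\int g^2=2/3$, is the variance ratio responsible for the Pitman efficiency $3/2$.

**2.2. Step alternatives.** Theorem 2.1 does not extend to all nonuniform admissible densities.

**Theorem 2.3.** *Let $f$ be a step density with two values $0<a_-<1<a_+$, and put $u_0=\log(a_+/a_-)/(a_+-a_-)$. There is $c>0$ such that $\Delta_m(f)\le e^{-cm}$ for all large $m$. This bound is achieved by rejecting for large values of $\sum_k|nD_{k,m}-u_0m|$.*

When $a_+-\log a_+=a_--\log a_-$, this is the Rao statistic itself.

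**2.3. Comparison with disjoint spacings.** Let $S=1/f(X)$, where $X$ has density $f$ and is independent of $Z$. Let $I_m$ be the mutual information between $S$ and $SZ$. The following elementary statement supplies the benchmark.

**Proposition 2.1.** *For admissible $f$ one has $\Delta^*_m(f)=2I_m/m$. If $f$ is not uniform, then $I_m\ge I_1>0$. If $f\in\mathcal F$, then $I_m\sim\frac12\log m$.*

The rate $\frac12\log m$ is the familiar cost of one unknown parameter; compare Clarke and Barron (1990).

**Corollary 2.1.** *Let $m^*$ be the least order for which $\Delta^*_{m^*}(f)\le\Delta_m(f)$. As $m\to\infty$,*

$$m^*\sim\varkappa^{-1}m\log m\qquad\text{if } f\in\mathcal F.$$

*For the densities of Theorem 2.3 one has $m^*\ge e^{cm}$ for some $c>0$ and all large $m$.*

**Remark 2.2.** The corollary compares orders, not sample sizes. At equal orders the ratio of the two best slopes tends to one for these densities. In all statements $n\to\infty$ first, and no claim is made about orders growing with $n$.

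## 3. Proofs of Theorems

We use three known results.

**Assertion 3.1.**

(i) (Steinitz lemma; Grinberg and Sevast'yanov, 1980.) Vectors of norm at most $1$ in an $m$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $m$.

(ii) (Posner, 1975.) Relative entropy, and hence mutual information, is lower semicontinuous under weak convergence.

(iii) (Hoffman–Wielandt inequality; see Bhatia and Elsner, 1994.) The decreasingly ordered eigenvalues of positive Hilbert–Schmidt operators $A,A'$ satisfy $\sum_j(\lambda_j-\lambda_j')^2\le\|A-A'\|_{HS}^2$.

Write $x_k=nX_k$, $y_k=x_{k+1}-x_k$ and $z_k=nD_{k,m}$. Under $H_0$ the vector $x=(x_1,\dots,x_{n-1})$ is uniform on $\Sigma=\{0<x_1<\dots<x_{n-1}<n\}$.

Let $F$ be the distribution function of $f$, and put $s=1/(f\circ F^{-1})$. Then $S$ has the law of $s(U)$ with $U$ uniform, $ES=1$ and $E\log S=-K$. We write $\nu$ both for the law of $SZ$ and for its density. This density is bounded, it is of order $t^{m-1}$ on $(0,1]$, and its hazard rate lies between two positive constants on $[1,\infty)$.

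Under $P_f$ we may take $X_k=F^{-1}\big(\sum_{j<k}Y_j/\sum_{j<n}Y_j\big)$. Then $z_k=s(k/n)Z_k(1+o_p(1))$ uniformly outside a set of $o(n)$ indices. With probability tending to one, $c\le z_k/Z_k\le C$ for all $k$. Hence, for continuous $h$ with $|h(t)|\le C(1+t+|\log t|)$,

$$V_{n,m}/n\to\int h\,d\nu,\qquad V^*_{n,m}/N\to\int h\,d\nu\qquad\text{in } P_f\text{-probability}.\tag{3.1}$$

The next lemma is a form of the orbit averaging used by Chibisov and Lockhart, in which the group need not preserve $\Sigma$.

**Lemma 3.1.** *Let a finite group $\mathcal G$ act on $\mathbb R^{n-1}$ by volume-preserving maps, and put $\mathcal N_A(x)=\#\{\pi\in\mathcal G:\pi x\in A\}$. Let $R\subset\Sigma$ satisfy $\mathcal GR\cap\Sigma=R$. Suppose that on $E\subset\Sigma$ we have $\prod_i f(X_i)\le e^{a}$ and $\mathcal N_\Sigma\ge e^b\mathcal N_E$. Then $P_0(R)\ge e^{b-a}P_f(R\cap E)$.*

**Proof.** The set $O=\mathcal G(R\cap E)$ is invariant, so $\operatorname{vol}(O\cap A)=|\mathcal G|^{-1}\int_O\mathcal N_A$ for every $A$. The functions $\mathcal N_A$ are constant on orbits. Therefore

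$$P_0(R)\ge P_0(O\cap\Sigma)\ge e^bP_0(R\cap E)\ge e^{b-a}P_f(R\cap E).\qquad\square$$

**Proof of Theorem 2.1.**

*Step 1. Ripples.* Fix $\delta\in(0,1)$ and a large integer $L$. For integers $j$ with $\delta\le j/L\le1/\delta$ put $g_j=g(j/L)$ and $v_j=g_j/(1-g_j)$. Let $a_j,a_j'$ be independent $N(0,v_j)$ r.v.s, conditioned to be at most $\log m$ in absolute value. Set

$$\xi(t)=\sqrt{\frac2L}\sum_j\Big(a_j\cos\frac{2\pi jt}L+a_j'\sin\frac{2\pi jt}L\Big),\qquad\mu_k=\exp\frac{\xi(k/m)}{\sqrt m},\quad0\le k<B,$$

where $B=Lm+1$. Continue $(\mu_k)$ by independent copies of this block, independently of the $Y_k$. By symmetry $E\log\mu_k=0$.

Take an independent index $\theta$ uniform on $\{0,\dots,B-1\}$ and put

$$T=Z^{-1}\sum_{i<m}\mu_{\theta+i}Y_i.$$

The proportions $Y_i/Z$ are independent of $Z$, so $T$ is independent of $Z$. Also $|\log T|\le\rho_m$ for some constants $\rho_m\to0$.

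By Jensen's inequality, $E\log T\le E\log\big(m^{-1}\sum_{i<m}\mu_{\theta+i}\big)$. By Taylor expansion, the right side equals $(2m)^{-1}$ times the expected empirical variance of the values of $\xi$ in the window, up to $O(m^{-3/2}\log^3m)$. For a window inside one block this expected variance tends to $(2/L)\sum v_j(1-g_j)$. The other windows have proportion at most $1/L$, and for them it is at most $(2/L)\sum v_j\le C_\delta$. Thus

$$\limsup_{m\to\infty}mE\log T\le\frac1L\sum_jg_j+\frac{C_\delta}L .\tag{3.2}$$

Let $\iota$ be the mutual information between the coefficients $(a_j,a_j')$ and the vector $(\mu_kY_k)_{k<B}$. The differential entropy of this vector is $B+\iota$. Consider the statistics

$$\sqrt{\frac2{Lm}}\sum_{k<B}(\mu_kY_k-1)\cos\frac{2\pi jk}{Lm}$$

and their sine analogues. By the central limit theorem they converge in law, jointly with the coefficients, to the untruncated coefficients plus independent standard normal noise. Data processing and Assertion 3.1(ii) give

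$$\liminf_{m\to\infty}\iota\ge\sum_j\log(1+v_j)=-\sum_j\log(1-g_j).\tag{3.3}$$

*Step 2. Exact matching of the law of the spacings.* The function $-\log f$ is a diffeomorphism on each component of $\{f'\ne0\}\cap(0,1)$. Summing over components shows that $\log S$ has a lower semicontinuous density $p$ with compact support. Put

$$p_m(u)=\inf_{|t|\le\rho_m}p(u+t),\qquad w=\int p_m .$$

Lower semicontinuity gives $w\to1$ as $m\to\infty$, and $Ep_m(u-\log T)\le p(u)$ for all $u$.

Let $S_1,S_2$ be independent of everything else, with $\log S_1$ and $\log S_2$ having densities proportional to $p_m$ and $p-Ep_m(\cdot-\log T)$. Then

$$\mathcal L(S)=w\,\mathcal L(S_1T)+(1-w)\,\mathcal L(S_2).\tag{3.4}$$

Define $G_m=w(\iota/B-E\log T)$. By (3.2) and (3.3),

$$\liminf_{m\to\infty}mG_m\ge\frac1L\sum_j\Psi(g_j)-\frac{C_\delta}L .$$

The right side tends to $\varkappa/2$ when $L\to\infty$ and then $\delta\to0$. It is therefore enough to prove, for each fixed large $m\ge5$, that

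$$\Delta_m(f)\ge2G_m .\tag{3.5}$$

From now on $n\to\infty$, and constants may depend on $m,f,L,\delta$.

For a length $n'$ define scales $\sigma_0,\dots,\sigma_{n'-1}$ as follows. On the first $\lfloor wn'\rfloor$ indices let $\sigma_k=\tau_k\mu_k$, where $\tau_k$ runs through equally spaced quantiles of $S_1$. On the other indices let $\sigma_k=\tau_k$ run through equally spaced quantiles of $S_2$. The $\sigma_k$ lie in $[c,C]$ and are $B$-dependent. For each residue $r$ modulo $m$, uniformly over intervals $b$,

$$\sum_{k\equiv r,\ m\le k<n'}P\Big(\sum_{i<m}\sigma_{k-i}Y_{k-i}\in b\Big)=\frac{n'}m\,\nu(b)+O(1).\tag{3.6}$$

Indeed, $B$ is coprime to $m$, so $B$ successive indices of one residue occupy each position in a block once. The probabilities are Lipschitz in the $\tau_k$, and $(\tau_k)$ has bounded variation. The averaged law is thus $w\mathcal L(S_1TZ)+(1-w)\mathcal L(S_2Z)$ up to $O(1/n')$. By (3.4) this mixture is $\nu$.

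Again by (3.4), the entropy per coordinate of $(\sigma_kY_k)_{k<n'}$ tends to

$$H=w(E\log S_1+1+\iota/B)+(1-w)(E\log S_2+1)=1-K+G_m.\tag{3.7}$$

*Step 3. The group and the typical samples.* Divide the values $z_k=x_{k+m}-x_k$, $0\le k\le n-m$, into $m$ *classes* according to $k$ modulo $m$. Let $\mathcal G$ permute the values within classes while keeping $x_0,\dots,x_{m-1}$ fixed. It then also fixes $x_{n-m+1},\dots,x_n$, and hence the spacings that wrap around the circle.

This is a finite group of affine maps, so it preserves volume. Every symmetric region satisfies $\mathcal GR\cap\Sigma=R$. The difficulty is that the points of $\pi x$ need not be in increasing order.

Put $\lambda=\log\log n$ and $q=\lfloor n^{0.9}\rfloor$. There are sets $E=E_n\subset\Sigma$ with $P_f(E)\to1$ on which the following hold.

(a) $\prod_if(X_i)\le e^{n(K+o(1))}$.

(b) In each class, the number of values not exceeding $t$ is within $n^{0.6}$ of $(n/m)\nu(0,t]$, for all $t$.

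(c) All $z_k\ge n^{-1/4}$, and $z_0,z_{n-m}\le\lambda$.

(d) For $i\le q$, the $i$-th largest values of any two classes differ by at most $C_0\lambda$.

(e) $x_{k+\ell}-x_k\le\ell s(k/n)(1+o(1))$ uniformly for $n^{0.1}\le\ell\le3n^{0.1}$ and $k+\ell\le n$.

To see this, note that $s$ is Lipschitz. Hence $y_k=s(k/n)Y_k(1+O(n^{-0.45}))$ uniformly, with probability tending to one. The $Z_k$ within one class are independent. Property (a) is the law of large numbers, (b) and (e) follow from exponential bounds, and (c) follows from $nP(Z<Cn^{-1/4})\to0$.

For (d), Chernoff's bound puts the $i$-th largest of the $s(k/n)Z_k$ in a class between the upper quantiles of $\nu$ of levels $2im/n$ and $im/(2n)$, simultaneously for $\log^2n\le i\le q$. A union bound puts the largest below the upper quantile of level $1/(n\log n)$. The bounds on the hazard rate of $\nu$ now give (d).

Divide the half-line into *bins* of width $\eta=n^{-0.3}$. For $x\in E$, let $\Omega$ be the product, over all classes and bins, of the factorial of the number of values of that class in that bin. We shall prove that, uniformly on $E$,

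$$\mathcal N_E(x)\le\Omega\,\eta^{-n}e^{n(1-K+o(1))},\qquad\mathcal N_\Sigma(x)\ge\Omega\,\eta^{-n}e^{n(H-o(1))}.\tag{3.8}$$

Together with (a), (3.7) and Lemma 3.1, these inequalities give (3.5).

*Step 4. The first inequality in (3.8).* At most $\Omega$ elements of $\mathcal G$ produce a given sequence of bins. So it suffices to count the bin sequences of points of $E$.

Split the indices into runs of lengths $\ell\in[n^{0.1},2n^{0.1}]$. On a run starting at $k$, the vector of $m$-spacings is $Ay$, where $A$ is the $\ell\times(\ell+m-1)$ moving-sum matrix and $y\ge0$. By (e), $\sum y_i\le u:=\ell s(k/n)(1+o(1))$.

A change of at most $\eta$ in each coordinate of $Ay$ can be produced by changing each $y_i$ by at most $2\ell\eta$. Since $\ell^2\eta\to0$, all the cubes of bins that occur lie in one translate of

$$A\{y\ge0:\textstyle\sum y_i\le u+1\}.$$

Given $Ay$, the minimum of $\sum y_i$ over $y\ge0$ is attained at a vector with at most $\ell$ nonzero coordinates. All minors of $A$ are $0$ or $\pm1$, because its rows consist of consecutive ones. The displayed set therefore has volume at most

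$$\binom{\ell+m-1}{\ell}\frac{(u+1)^\ell}{\ell!}=\exp\{\ell(1+\log s(k/n)+o(1))\}.$$

Divide by $\eta^\ell$, multiply over the runs, and use $\int_0^1\log s=-K$.

*Step 5. Many ways to begin a rearrangement.* Fix $x\in E$. We rebuild the points from left to right, starting with $x_0,\dots,x_{m-1}$. The last $m$ points placed form the *frontier*. A move takes an unused value of the class that is due and adds it to the leftmost frontier point. The move is *legal*, meaning that it keeps the points increasing, if the value exceeds the diameter of the frontier.

Put $\varepsilon=(\log n)^{-2}$ and $n'=\lfloor n(1-C_1\varepsilon)\rfloor$, with $C_1$ chosen below. Let $W_k=\sigma_kY_k'$, $k<n'$, where the $Y'_k$ are independent exponentials conditioned to lie in $[\varepsilon,\log(1/\varepsilon)]$, independent of $\sigma$.

Fix one of the $\Omega$ ways of ordering the values within every class and bin. At move $k$, let $d$ be the diameter of the frontier, and take the first unused value of the due class in the bin containing $d+W_k$. Stop if there is none. The new gap is within $\eta$ of $W_k$, so the move is legal. All values used lie in $[c\varepsilon,C\lambda]$.

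Let $\mathcal C=[\varepsilon^2,\lambda^2]$; on this interval $\nu(t)\ge n^{-o(1)}$. We claim that, with probability at least $1/2$, all $n'$ moves are made and the following two properties hold.

(A) Every bin contained in $\mathcal C$ retains at least $\eta n^{1-o(1)}$ unused values of each class.

(B) The counting functions of the used values of any two classes differ by $O(n^{0.8})$.

For $k\ge m$, the diameter $d$ is within $m\eta$ of $W_{k-1}+\dots+W_{k-m+1}$, and $m\eta=o(\varepsilon)$. Given $\sigma$ and the past, the probability of choosing the bin $b$ is therefore at most $(1+C\varepsilon)p_{k,b}$, where

$$p_{k,b}=P\big(\sigma_kY_k+W_{k-1}+\dots+W_{k-m+1}\in b\ \big|\ \sigma,W\big)\le C\eta$$

and $Y_k$ is an independent untruncated exponential. The $p_{k,b}$ are finitely dependent. Their means are at most $(1-2\varepsilon)^{-m}$ times the terms of (3.6).

Apply Chebyshev's inequality to the sum of the $p_{k,b}$ over a class, and to the martingale formed by the number of choices of $b$ minus its compensator. Both variances are $O(n\eta)$, and there are $O(\lambda^2/\eta)$ bins. So, with probability tending to one, every bin $b\subset\mathcal C$ is chosen at most

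$$(1+C_2\varepsilon)(n'/m)\nu(b)+n^{0.6}$$

times in each class, up to the time of stopping. Here $C_2$ does not depend on $C_1$. Take $C_1=C_2+2$. By (b), at least $2\varepsilon(n/m)\nu(b)-3n^{0.6}$ values remain. This proves (A) and excludes stopping.

For $k\ge m$ the value used is within $m\eta$ of $W_k+\dots+W_{k-m+1}$. The proof of (3.6) applies to these sums as well, with $\nu$ replaced by a law of bounded density that does not depend on the class. Chebyshev's inequality at the endpoints of the bins gives (B). The claim is proved.

Call a sequence of $n'$ legal moves *good* if it uses only values in $[c\varepsilon,C\lambda]$ and satisfies (A) and (B). We count the good sequences.

Let $Q$ be the density of $(\sigma_kY_k)_{k<n'}$. The density of $W$ is at most $(1-2\varepsilon)^{-n'}Q$. The quantity $-\log Q(W)$ is a sum of independent block terms, each bounded in absolute value by $C(1+\sum W_k)$, the sum being over its block. Hence $-\log Q(W)/n'\to H$ in probability. Any set of values of $W$ with probability at least $1/2$ thus has volume at least $e^{n(H-o(1))}$.

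The vectors $W$ that produce a given sequence of moves lie in a cube of side $\eta$. So each of the $\Omega$ orderings produces at least $\eta^{-n'}e^{n(H-o(1))}$ good sequences. A given sequence arises from at most $(n-n')!$ orderings. Since $(n-n')\log n=o(n)$, there are at least $\Omega\eta^{-n}e^{n(H-o(1))}$ good sequences.

It remains to show that every good sequence can be completed legally.

*Step 6. Completion.* Put $D=\lambda^{3/2}$. We first describe a *steering* operation, available as long as only $O(n^{0.9})$ further values have been used. It starts from any frontier of diameter at most $D$ and uses fewer than $2m$ values, all in $[D/2,6D]$. It makes a prescribed class due. It also brings the frontier within $\eta$, point by point, of a translate of any prescribed shape $0=e'_0<\dots<e'_{m-1}\le D$ whose gaps exceed $2\eta$.

By (A), the bins in $\mathcal C$ that have been emptied in some class have total length $o(1)$. First append fewer than $m$ increasing values from $(D,2D)$, to make the prescribed class due. These moves are legal and leave a frontier of shape $0=e_0<\dots<e_{m-1}\le2D$. Next choose $t\in[3D,4D]$ such that, for each $j$, the bin of $t+e'_j-e_j$ is nonempty in the relevant class. Only a set of $t$ of length $o(1)$ is excluded. Appending one value from each of these bins completes the operation.

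Now dispose of the $q$ smallest and the $q$ largest values of each class, which we call *extreme*. By (b) they lie outside $\mathcal C$, so they are still unused.

- For a small value $v$, steer to the shape with gaps $v/m$, with the class of $v$ due, and append $v$. This is legal because $v\ge n^{-1/4}$ and $\eta=o(n^{-1/4})$.
- For each $i\le q$, steer to the shape with gaps $2C_0\lambda$ and append the $i$-th largest values of the $m$ classes. They exceed $c\log n$ and differ by at most $C_0\lambda$. So the moves are legal and leave a frontier of diameter $O(\lambda)$.

Next steer to the shape $e^*_j=jn^{-0.03}$, in such a way that the number of moves left is a multiple of $m$. Reserve one value of each class for the last $m$ moves. Choose these values as in the second half of the steering operation, so that subtracting them from the fixed points $x_{n-m+1},\dots,x_n$ gives a frontier within $\eta$ of a translate of $e^*$. By (c) this is possible, and the last $m$ moves will be legal.

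The classes now contain equally many remaining values. Their sums differ by at most $4\eta$, because they must join two frontiers that are each within $\eta$ of a translate of $e^*$. Sort each class, and let the $i$-th *row* consist of the $i$-th remaining values of the $m$ classes. We claim that the entries of a row differ by at most $\zeta=n^{-0.05}$.

Let $F_r$ be the counting function of the remaining values of class $r$ together with its extreme values. It suffices to show that $F_r(t)\le F_{r'}(t+\zeta)$ for all $r,r'$ and every remaining value $t$. By (b), both tails of $\nu$ at such a $t$ have mass at least $cn^{-0.1}$. Hence $t\ge cn^{-0.02}$, and $\nu\ge cn^{-0.1}$ on $[t,t+\zeta]$. There are two cases.

- If $[t,t+\zeta]\subset\mathcal C$, then $F_r(t)-F_{r'}(t)=O(n^{0.9})$ by (b) and (B). By (A), $F_{r'}$ increases on this interval by at least $\zeta n^{1-o(1)}-O(n^{0.9})$, which is larger.
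- Otherwise the interval lies on one side of all the non-extreme values that were used or reserved. Their number is the same in every class up to $O(1)$. By (b), $F_r(t)-F_{r'}(t)=O(n^{0.6})$, while $F_{r'}$ increases on the interval by at least $c\zeta n^{0.9}-O(n^{0.6})$.

This proves the claim.

Subtract from each row its first entry. The resulting vectors have supremum norm at most $\zeta$, and their sum has norm at most $4\eta$. Apply Assertion 3.1(i) after centering them. It gives an order of the rows in which all partial sums of these vectors are $O(\zeta)$.

Append the rows in that order. After each row the frontier is within $O(\zeta)$ of a translate of $e^*$. It is thus increasing and has diameter $O(n^{-0.03})$, while every value appended is at least $cn^{-0.02}$. All moves are therefore legal, and the reserved values finish the rearrangement. This proves (3.8) and the theorem. $\square$

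**Proof of Theorem 2.2.** Put $\Lambda_m=\limsup_nn^{-1}\log E_0e^{M_{n,m}}$. By (3.1), under $P_f$,

$$M_{n,m}/n\to K+\log m-\Gamma'(m)/\Gamma(m)>K+1/(2m).$$

By Markov's inequality it is therefore enough to show that $\Lambda_m<\infty$ for $m\ge2$ and that

$$\limsup_{m\to\infty}m\Lambda_m\le(1+\varkappa)/2 .\tag{3.9}$$

Integrals like $\varkappa$ are familiar from Szegő-type formulas for Gaussian quadratic forms (see Bryc and Dembo, 1997). Here the symbol $1-g$ vanishes at the origin, and the Gaussian approximation must be justified at this critical exponent. We write $\phi(u)=u-1-\log u$.

*Step 1. Reduction to one block.* Under $H_0$ we have $M_{n,m}=\sum_I\log(\bar Y/\bar Y_I)$. Here $I$ runs over the cyclic windows of length $m$, and $\bar Y$ is the mean of all $n$ variables. Fix an integer $L\ge3$. Cut the cycle into blocks $J_1,\dots,J_q$ of length $Lm$, except that the last has length in $[Lm,2Lm)$. Put

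$$F_J=\frac1m\sum_I|I\cap J|\log\frac{\bar Y_J}{\bar Y_{I\cap J}},\qquad\chi_p(t)=\log(pe^t+1-p)-pt\ge0.$$

Then

$$M_{n,m}=\sum_JF_J+\sum_J|J|\log\frac{\bar Y}{\bar Y_J}-\sum\chi_{|I'|/m}\Big(\log\frac{\bar Y_{I'}}{\bar Y_{I''}}\Big),\tag{3.10}$$

where the last sum is over the windows $I=I'\cup I''$ that are split by a block boundary.

The proportions within the blocks determine the $F_J$ and are independent of the block sums. Condition on these proportions. The variables $t_j=\log(\bar Y_{J_j}/\bar Y_{J_{j+1}})$, $j<q$, have the joint density

$$\frac{\Gamma(n)}{\prod_J\Gamma(|J|)}\prod_J\Big(\frac{|J|\bar Y_J}{n\bar Y}\Big)^{|J|}.$$

Its product with the exponential of the middle term of (3.10) is constant.

By concavity in $p$, we have $\chi_p\ge2\min(p,1-p)\chi_{1/2}$, where $\chi_{1/2}(t)=\log\cosh(t/2)$. Hölder's inequality then gives, for arbitrary shifts $b_i$,

$$\int\exp\Big(-\sum_{i=1}^{m-1}\chi_{i/m}(t+b_i)\Big)dt\le\int\cosh^{-m/3}(t/2)\,dt\le\frac C{\sqrt m}.$$

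Drop the terms of (3.10) at the boundary between $J_q$ and $J_1$, and integrate over the $t_j$. This yields

$$E_0e^{M_{n,m}}\le\frac{\Gamma(n)}{n^n}\Big(\frac C{\sqrt m}\Big)^{q-1}\prod_J\frac{|J|^{|J|}}{\Gamma(|J|)}Ee^{F_J}.$$

Step 2 shows that all the factors are finite. By Stirling's formula, with $C$ absolute,

$$m\Lambda_m\le L^{-1}\log\big(C\sqrt L\,Ee^{F_{J_1}}\big).\tag{3.11}$$

*Step 2. Uniform integrability.* We show that $\sup_{m\ge2}Ee^{\theta F_J}<\infty$ for some $\theta=\theta(L)>1$. For a partition $\mathcal P$ of $J$ put

$$G(\mathcal P)=\sum_{A\in\mathcal P}|A|\log(\bar Y_J/\bar Y_A).$$

Let $\mathcal P_r$ cut $J$ at the indices congruent to $r$ modulo $m$, and let $r'=r+\lfloor m/2\rfloor$. Then $F_J$ is the average over $r$ of $\frac12(G(\mathcal P_r)+G(\mathcal P_{r'}))$.

Let $\mathcal Q=\{A_1,\dots,A_d\}$ be the common refinement of these two partitions, listed in order. Here $4\le d\le6L+2$, and $|A_i|\ge m/3$ for $1<i<d$. Each union $B_i=A_i\cup A_{i+1}$ is a cell of exactly one of the two partitions. Hence

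$$2G(\mathcal Q)-G(\mathcal P_r)-G(\mathcal P_{r'})=\sum_{i<d}\beta_i,\qquad\beta_i=\sum_{j=i,i+1}|A_j|\,\phi(\bar Y_{A_j}/\bar Y_{B_i}).$$

Let $\omega$ be the range of the logarithms of the means along the chain $B_1,A_2,B_2,\dots,A_{d-1},B_{d-1}$. Since $\phi(e^t)\ge c\min(t^2,|t|)$, we have

$$m\min(\omega^2,\omega)\le C_L\sum_i\beta_i.$$

Obtain $\mathcal Q'$ from $\mathcal Q$ by merging the first two cells and the last two cells. Hoeffding's lemma gives $G(\mathcal Q')\le|J|\min(\omega^2/8,\omega)$. Also $G(\mathcal Q)=G(\mathcal Q')+\beta_1+\beta_{d-1}$. Thus $G(\mathcal Q)\le C_L\sum\beta_i$, and so, for some $c_L>0$,

$$\tfrac12\big(G(\mathcal P_r)+G(\mathcal P_{r'})\big)\le(1-c_L)G(\mathcal Q)\le(1-c_L)\sum_i|A_i|\phi(\bar Y_{A_i}).$$

The terms $|A_i|\phi(\bar Y_{A_i})$ are independent. By Chernoff's bound, each exceeds $t$ with probability at most $2e^{-t}$. Jensen's inequality in $r$ now proves the assertion for any $\theta<1/(1-c_L)$.

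*Step 3. The Gaussian limit.* For $|J|=Lm$ write $F_J=m^{-1}\sum_I|I\cap J|\,\phi(\bar Y_{I\cap J}/\bar Y_J)$. Each summand is nonnegative and has mean at most $1$. So the windows with $|I\cap J|\le\delta m$ contribute at most $2\delta$ to $EF_J$. Donsker's theorem applied to the other windows gives, as $m\to\infty$,

$$F_J\Rightarrow\frac12\int_{-1}^L\frac{W^\circ(I_t)^2}{|I_t|}\,dt,\qquad I_t=[t,t+1]\cap[0,L],$$

where $W^\circ$ is white noise on $[0,L]$ with its mean removed.

Let $A$ be the positive operator on $L^2[0,L]$ with kernel

$$a(u,v)=\int_{-1}^L\frac{\mathbf 1\{u,v\in I_t\}}{|I_t|}\,dt.$$

This is a symmetric Markov kernel of trace $L+1$. Its eigenvalues $1=\lambda_0\ge\lambda_1\ge\cdots$ therefore satisfy $\sum_{j\ge1}\lambda_j=L$. The limit above has the law of $\frac12\sum_{j\ge1}\lambda_j\xi_j^2$, with independent standard normal $\xi_j$. By Step 2,

$$\log Ee^{F_J}\to\frac L2+\frac12\sum_{j\ge1}\Psi(\lambda_j).\tag{3.12}$$

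*Step 4. The eigenvalues.* Put $k(u)=(1-|u|)_+$, and let $A'$ have the symmetric Markov kernel

$$a'(u,v)=k(u-v)+k(u+v)+k(2L-u-v).$$

Its eigenfunctions are $\cos(\pi ju/L)$, with eigenvalues $g(j/(2L))$. Write $\lambda_j'$ for these eigenvalues in decreasing order.

We have $a'(u,v)\le3k(u-v)\le3a(u,v)$. Comparing Dirichlet forms gives $1-A\ge(1-A')/3$. Hence both $1-\lambda_j$ and $1-\lambda_j'$ are at least $c\min(1,j^2/L^2)$. Moreover, the kernels differ only on $[0,1]^2\cup[L-1,L]^2$, where the difference has at most a logarithmic singularity. So $\|A-A'\|_{HS}\le C$ uniformly in $L$.

Fix a small $\delta>0$. The indices $1\le j\le\delta L$ contribute $O(L\delta\log(1/\delta))$ to each of $\sum\Psi(\lambda_j)$ and $\sum\Psi(\lambda_j')$. For $j>\delta L$,

$$|\Psi(\lambda_j)-\Psi(\lambda'_j)|\le C\delta^{-2}(\lambda_j+\lambda_j')|\lambda_j-\lambda_j'|.$$

By Assertion 3.1(iii) and the Cauchy–Schwarz inequality, these differences sum to $O(\delta^{-2}\sqrt L)$. It follows that

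$$\lim_{L\to\infty}\frac1L\sum_{j\ge1}\Psi(\lambda_j)=\lim_{L\to\infty}\frac1L\sum_{j\ge1}\Psi\Big(g\Big(\frac j{2L}\Big)\Big)=\varkappa .$$

With (3.11) and (3.12) this proves (3.9). $\square$

**Proof of Theorem 2.3.** Put $\ell_a(u)=(1-a)u+\log a$ and $h=\max(\ell_{a_-},\ell_{a_+})$. Let $a_0=(a_-+a_+)/2$ and $\theta=\log(a_0/\sqrt{a_-a_+})>0$. Then

$$h(u)=\ell_{a_0}(u)-\theta+\tfrac12(a_+-a_-)|u-u_0|.$$

Since $\sum z_k=nm$, the statistic $V=\sum_kh(z_k/m)$ is an increasing affine function of the one in the theorem. By (3.1), under $P_f$,

$$V/n\to Eh(SZ/m)>E\ell_{1/S}(SZ/m)=K.$$

So the region $\{V>nK\}$ has power tending to one, and it remains to bound $E_0e^V$.

Under $H_0$ the $z_k=Z_k/\bar Y$ are independent of $\bar Y$. The event $|\bar Y-1|\le1/n$ has probability at least $c/\sqrt n$, and $h$ is Lipschitz. Hence

$$E_0e^V\le C\sqrt n\,E\exp\sum_kh(Z_k/m).$$

We use a Peierls-type argument. Cut the cycle into arcs of lengths between $b$ and $2b$, where $b=\lceil\beta m\rceil$ and $\beta>0$ is small. Label an arc $\pm$ if $\ell_{a_\pm}$ gives the maximum in $h(Z_k/m)$ throughout the arc and at the next index. Otherwise label it $0$. Almost surely, arcs labelled $+$ and $-$ are never adjacent.

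On an arc $J$ labelled $0$, the sequence $Z_k/m$ crosses $u_0$ by the next index. Therefore $|Z_k/m-u_0|\le m^{-1}\sum_{i\in J}(Y_i+Y_{i+m})$ for $k\in J$.

Let $a(k)\in\{a_-,a_0,a_+\}$ correspond to the label at $k$, and let $n_0$ be the number of indices labelled $0$. For large $m$ we obtain

$$\sum_kh(Z_k/m)\le\sum_k\ell_{a(k)}(Z_k/m)-\theta n_0+\sum_ie_iY_i.$$

Here the $e_i$ depend only on the labels, $0\le e_i\le C\beta$ and $\sum e_i\le C\beta n_0$, with $C$ depending only on $a_\pm$.

Fix the labels, and let $\bar a_i$ be the mean of $a(k)$ over the $m$ windows containing $i$. The exponential of the right side has expectation

$$e^{-\theta n_0}\,\frac{\prod_ka(k)}{\prod_i(\bar a_i-e_i)} .$$

The arithmetic–geometric mean inequality gives $\prod_i\bar a_i\ge\prod_ka(k)$. So for small $\beta$, independent of $m$, this expectation is at most $e^{-\theta n_0/2}$.

Once the $j$ arcs labelled $0$ are chosen, there are at most $2^{j+1}$ labellings. Summing over all labellings gives

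$$E\exp\sum_kh(Z_k/m)\le2\big(1+2e^{-\theta b/2}\big)^{n/b}.$$

Markov's inequality yields $\Delta_m(f)\le4b^{-1}e^{-\theta b/2}$. $\square$

**Proof of Proposition 2.1.** Apply Lemma 3.1 to the group that permutes the $N$ blocks of $m$ consecutive simple spacings. This group preserves $\Sigma$.

Fix finite partitions of $[0,1]$ and $(0,\infty)$ into intervals. Under $P_f$, the normalized contingency table of the pairs $(j/N,z_{jm})$ converges to the discretized law of $(U,s(U)Z)$. Let $I'$ be the mutual information of this discretized law. Let $E$ require that the table be within $o(1)$ of its limit and that $\prod f(X_i)\le e^{n(K+o(1))}$.

By Stirling's formula, the proportion of permutations giving any one such table is $e^{-N(I'+o(1))}$. There are polynomially many tables. Hence $\Delta_m^*(f)\ge2I'/m$, and refining the partitions gives $\Delta^*_m(f)\ge2I_m/m$.

For the reverse inequality take $h=\log(\nu/\gamma_m)$. Then $\int h\,d\nu=mK-I_m$. Under $H_0$ the $z_{jm}$ are distributed as independent copies of $Z$ conditioned to have sum $n$. Therefore

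$$E_0e^{V^*_{n,m}}=\nu^{*N}(n)/\gamma_n(n)=O(\sqrt n).$$

Markov's inequality and (3.1) give $\Delta^*_m(f)\le2I_m/m$.

The sum $SZ$ is sufficient for $S$ in $(SY_0,\dots,SY_{m-1})$, so $I_m\ge I_1$. Also $I_1>0$ unless $S$ is constant.

Finally let $f\in\mathcal F$, and let $r_m$ be the density of $\log(SZ/m)$. The differential entropy of $\log Z$ is $-\frac12\log m+O(1)$, so

$$I_m=\tfrac12\log m+O(1)-\int r_m\log r_m .$$

The integral is bounded below because $r_m$ has bounded variance. Also $r_m\le C\sqrt m$, and $r_m$ converges in $L^1$ to the density of $\log S$. For any $R>1$,

$$\int r_m\log r_m\le\log R+\log(C\sqrt m)\int_{r_m>R}r_m.$$

By uniform integrability, $\int r_m\log r_m=o(\log m)$. $\square$

**Proof of Corollary 2.1.** For $f\in\mathcal F$ we have $\Delta_j^*(f)>0$ for every $j$, $\Delta^*_j(f)\sim j^{-1}\log j$, and $\Delta_m(f)\sim\varkappa/m$. These relations give the first assertion. For the second, use $2I_1/m^*\le\Delta^*_{m^*}(f)\le e^{-cm}$. $\square$
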